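\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\title{How Imitation Networks Affect Exclusion and Coexistence\\ in an Evolutionary Game of Democratic Backsliding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A recent evolutionary game of democratic backsliding lets defenders, disruptors, and a non-punishing public imitate one another in a single pool. We ask which of its predictions hold regardless of who imitates whom. We keep its payoffs and deterministic proportional imitation, divide the population into finitely many roles that each start with all three strategies, and allow any directed network in which every role observes some role. In the accommodation regime, the threshold for excluding defenders is the same on every network. Where the pooled model predicts stable coexistence, the answer depends on an explicit function $\Gamma$ of the six payoffs. If $\Gamma>1$, every network reaches the predicted equilibrium. If $\Gamma<1$, some network, possibly large and not strongly connected, oscillates forever from an open set of starting states. We leave $\Gamma=1$ undecided. Both cases occur under accommodation, and only the second under exploitation. When roles imitate only their own members, three pairwise payoff inequalities are necessary and sufficient for coexistence always to be reached.
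\end{abstract}

\noindent\textbf{Keywords:} evolutionary game theory, proportional imitation, community networks, replicator dynamics, improvement cycles, democratic backsliding

\section{Introduction}

Democratic erosion involves officials, citizens, and the organizations that link them~\cite{Druckman}. These actors need not learn from the same people. A legislator may watch other legislators, an activist may watch party leaders, and a voter may watch activists. Even if a behavior pays the same to all of them, it can spread only to those who see it.

Topaz~\cite{Topaz} models backsliding as a game among defenders of institutions, disruptors, and a public that spares disruptors while penalizing defenders. In his \emph{exploitation regime} the strategies dominate one another cyclically, and a product condition separates stable coexistence from repeated resurgence of disruption. In his \emph{accommodation regime} the public and disruptors can each invade the other, and a threshold separates coexistence from the exclusion of defenders. The model pools all institutional roles, and he leaves open whether its outcomes survive their separation. We separate roles in one respect only, namely whose behavior they observe, and ask for which payoffs the pooled prediction holds on every network of observation.

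We work with deterministic proportional imitation among finitely many roles. Every role observes some role, possibly itself, and starts with all three strategies. We obtain three results.

First, the exclusion threshold does not depend on the network. In the accommodation regime, defenders vanish on every network when they vanish in the pooled model, and on no network otherwise (Proposition~1).

The other two results concern payoffs for which the pooled model converges to coexistence. If each role imitates only its own members, convergence is guaranteed exactly when, for each pair of strategies, the two invasion fitnesses have a nonnegative sum (Proposition~2). For general networks there is a stricter threshold, $\Gamma=1$. Above it every network converges, and below it some network oscillates forever (Proposition~3). The equality case remains open.

The hard part is to show that this last threshold is sharp. When $\Gamma<1$ there are closed paths along which every switch of strategy is an improvement, but following one may require carefully timed delays. We show that a fixed network of memoryless imitators can produce the timing by itself. Our construction is directed, is not strongly connected, and uses many roles.

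Three lines of work are close to ours. The first is imitation on community networks. Our equations are those of Como, Fagnani, and Zino~\cite{CFZ} with Schlag's proportional rule~\cite{Schlag}. They characterize equilibria on connected networks, prove convergence for potential games on undirected connected networks under conditions on the imitation rule, and discuss counterexamples when their network assumptions fail. Govaert, Zino, and Tegling~\cite{GZT} let the network change over time, and Masuda~\cite{Masuda} studies imitation within groups that have different payoffs. The coexistence games considered here are not potential games, and we know of no earlier sharp payoff condition for their convergence on all networks.

The second line is learning from cumulative payoffs~\cite{HSV,MS}, which supplies the planar reduction behind Proposition~2. Hopkins~\cite{Hopkins} studies linearizations of the same form. Stability that depends on a conserved quantity also occurs in asymmetric games~\cite{GHS}. Our boundedness argument adapts the average Lyapunov functions of Hutson and Jansen~\cite{Hutson,Jansen}.

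The third line concerns worst-case paths. Improvement cycles are a standard obstruction to convergence in finite games~\cite{Monderer}, and following the most destabilizing trajectory is a standard method for planar switched systems~\cite{Margaliot}. That method suggests the quantity $\Gamma$. It treats switching as an external control, whereas here the switching must arise from imitation.

Results sets up the model and derives the three propositions. Discussion interprets them and lists their limits. Methods proves a boundedness claim and constructs the oscillating network.

\section{Results}

\subsection{Roles, payoffs, and dynamics}

Let $x=(x_D,x_P,x_A)$ be the population shares of defenders, the non-punishing public, and disruptors, and let $e_D,e_P,e_A$ be the vertices of the simplex. As in~\cite{Topaz}, payoffs are $\pi=Mx$, where
\begin{equation}
M=\begin{pmatrix}0&-a_D&b_D\\ b_P&0&-a_P\\ -a_A&b_A&0\end{pmatrix},\qquad a_D,a_A,b_D,b_P,b_A>0 .
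\end{equation}
The exploitation regime has $a_P>0$. The accommodation regime has $a_P<0$, and there we write $c_P=-a_P$, $c_A=b_A$, and
\[
H=b_Dc_A-c_P(c_A+a_D),\qquad x^\dagger=\frac{(0,c_P,c_A)}{c_P+c_A}.
\]

We use the following facts from~\cite{Topaz}. Under accommodation, the only equilibrium of the replicator equation on the boundary, other than the vertices, is the \emph{coalition} $x^\dagger$. The defenders' payoff there exceeds the average by $H/(c_P+c_A)$. An interior equilibrium $x^*$ exists under exploitation, and under accommodation exactly when $H>0$. The Nash equilibrium is therefore unique: it is $x^*$ when $x^*$ exists, and $x^\dagger$ otherwise. The point $x^*$ attracts all interior replicator trajectories exactly under the \emph{coexistence condition}
\begin{equation}\label{eq:C}
\text{exploitation with } b_Db_Pb_A>a_Da_Pa_A,\qquad\text{or}\qquad\text{accommodation with } H>0 .
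\end{equation}

A \emph{network} consists of finitely many roles $r$, weights $w_r>0$ that sum to one, and observation rates $K_{rr'}\ge0$ with $\sum_{r'}K_{rr'}>0$ for each $r$. Role $r$ has composition $x^r$, and $x=\sum_rw_rx^r$. A member of $r$ observes members of $r'$ at rate $K_{rr'}$ and copies a better strategy in proportion to its advantage. With $[y]_+=\max(y,0)$, this gives
\begin{equation}\label{eq:net}
\dot x^r_i=\sum_{r'}K_{rr'}\sum_j\Big(x^r_jx^{r'}_i[\pi_i-\pi_j]_+-x^r_ix^{r'}_j[\pi_j-\pi_i]_+\Big).
\end{equation}
If $K_{rr'}=w_{r'}$, then $x$ obeys the replicator equation of~\cite{Topaz}. A start is \emph{interior} if every $x_i^r$ is positive. These shares then stay positive.

There are six possible \emph{moves} between strategies. We index them modulo six in the order
\[
1:D\to P,\quad 2:D\to A,\quad 3:P\to A,\quad 4:P\to D,\quad 5:A\to D,\quad 6:A\to P .
\]
If move $l$ is $j\to i$, its direction is $v_l=e_i-e_j$ and its advantage is $u_l=\pi_i-\pi_j$. Then $v_{l+3}=-v_l$ and $v_l=v_{l-1}+v_{l+1}$, and the $u_l$ satisfy the same relations. Summing \eqref{eq:net} over roles gives
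\begin{equation}
\dot x=\sum_{l=1}^6f_lv_l,\qquad f_l=[u_l]_+\sum_{r,r'}w_rK_{rr'}x^r_jx^{r'}_i .
\end{equation}
We call $f_l$ the \emph{flux} of move $l$.

A unit displacement along $v_l$ changes $(u_{l-1},u_l,u_{l+1},u_{l+2})$ by $(-g_l,-s_l,h_l,g_l)$. These coefficients have period three, satisfy $g_l=s_l+h_l$, and are
\begin{equation}
\begin{array}{c|ccc}
l&s_l&h_l&g_l\\\hline
1&b_P-a_D&b_A+a_A+a_D&b_A+a_A+b_P\\
2&b_D-a_A&b_P+a_P+a_A&b_P+a_P+b_D\\
3&b_A-a_P&b_D+a_D+a_P&b_D+a_D+b_A
\end{array}
\end{equation}
Thus $s_l=M_{ij}+M_{ji}$. Since $H>0$ implies $c_P<b_D$, condition \eqref{eq:C} makes $h_1$, $h_3$, and all the $g_l$ positive. It also prevents the $s_l$ from all vanishing. The determinant
\begin{equation}\label{eq:S}
S=\det\big(v_k^\top Mv_{k'}\big)_{k,k'\in\{l-1,l+1\}}=s_{l-1}s_{l+1}+g_{l-1}h_{l+1}
\end{equation}
does not depend on $l$. Expanding it gives the denominator of $x^*$ in~\cite{Topaz}, so $S>0$ under \eqref{eq:C}.

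We will twice use the following principle.

\medskip\noindent\emph{If $\sum_l\int_0^\infty f_l\,dt<\infty$ from an interior start, then $x(t)$ converges to the Nash equilibrium.}

\medskip\noindent Indeed, finite flux makes each $x^r$ converge. Let $I$ be the set of best replies to the limit of $x$. At late times, the strategies in $I$ beat all others by a fixed margin. The smallest share $\mu$ of $I$ in any role then satisfies $\dot\mu\ge c\mu(1-\mu)$ almost everywhere, for some $c>0$, because every role observes some role. Hence $\mu\to1$, and the limit is a Nash equilibrium.

\subsection{The accommodation regime: the exclusion threshold}

We first show that no network moves the threshold $H=0$. Suppose that $H\le0$. The identity
\[
(c_A+a_D)\pi_P-c_A\pi_D-a_D\pi_A=(a_Aa_D+a_Db_P+c_Ab_P)\,x_D-Hx_A
\]
shows that $\pi_P\ge\min(\pi_D,\pi_A)$ throughout the simplex. The two moves into $P$ increase $u_2=\pi_A-\pi_D$, at rates $h_1>0$ and $g_3>0$. Each of the other four moves has advantage at most $|u_2|$. Hence $\dot u_2\ge-C|u_2|$ for a constant $C$, and once $u_2\ge0$ it stays so.

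From some time on, therefore, a fixed one of $D$ and $A$ has the lowest payoff. That strategy gains no adherents, so the moves involving it have finite total flux. Let $l\in\{1,3\}$ be the move between the other two strategies. Almost everywhere,
\[
\frac{d}{dt}|u_l|=-s_l(f_l+f_{l+3})+(\text{an integrable function}).
\]
Since $u_l$ is bounded, the remaining flux is finite if $s_l\ne0$. As $s_3>0$, the only case left is $l=1$ with $s_1=0$. Then $u_1=b_P(1-x_A)+(c_P-b_D)x_A$ is monotone in time, because $x_A$ is. Eventually only one of moves 1 and 4 is active, and its total flux is finite because $x_D$ is bounded. In all cases $x(t)\to x^\dagger$.

Now let $H>0$, and suppose for a contradiction that $x_D\to0$. Defense is the unique best reply at $x^\dagger$ and at $e_A$, and hence on the segment between them. That segment is $\{x_D=0,\ u_3\le0\}$. Choose $c>0$ so that defense is the unique best reply whenever $x_D\le c$ and $u_3\le2c$.

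If $u_3\ge c$ at all late times, the smallest disruptor share $\mu$ in any role satisfies $\dot\mu\ge\mu[c'(1-\mu)-Cx_D]$ with $c'>0$. This forces $x\to e_A$, where $u_3=-c_P<0$. So $u_3<c$ at arbitrarily late times.

At late times with $c\le u_3\le2c$, the public has the lowest payoff and $x_P$ cannot increase. Since $u_3=(c_A+c_P)x_P-c_P+O(x_D)$, it follows that $u_3$ eventually cannot climb from $c$ to $2c$. Thus defense is the unique best reply at all late times. The positive share $x_D$ is then nondecreasing, a contradiction. We have proved the following.

\medskip
\noindent\textbf{Proposition 1 (Exclusion on every network).} \emph{In the accommodation regime, take any network and any interior start. If $H\le0$, then $x(t)\to x^\dagger$. If $H>0$, then $x_D(t)$ does not tend to zero.}

\subsection{Coexistence: roles that imitate only themselves}

Assume \eqref{eq:C} from now on. Call a role \emph{closed} if it observes only itself, and call $\kappa_r=K_{rr}$ its speed. A closed role depends only on the cumulative payoffs $\sigma(t)=\int_0^t\pi\,dt'$, since $x_i^r(t)$ is proportional to $x_i^r(0)e^{\kappa_r\sigma_i(t)}$. If all roles are closed, then
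\begin{equation}\label{eq:planar}
x=\nabla\Phi(\sigma),\qquad\dot\sigma=M\nabla\Phi(\sigma),\qquad \Phi(\sigma)=\sum_r\frac{w_r}{\kappa_r}\log\sum_ix_i^r(0)e^{\kappa_r\sigma_i}.
\end{equation}
We regard $\sigma$ modulo the vector $(1,1,1)$, so this system is planar. Methods shows that its forward trajectories are bounded.

The Hessian of $\Phi$ is
\begin{equation}\label{eq:L}
L=\sum_{l=1}^3\omega_lv_lv_l^\top,\qquad\omega_l=\sum_rw_r\kappa_rx_i^rx_j^r>0,
\end{equation}
where move $l$ is $j\to i$. It is positive definite on the plane, so $\nabla\Phi$ is injective and \eqref{eq:planar} has at most one equilibrium, at which $x=x^*$. The Jacobian of \eqref{eq:planar} has trace and determinant
\begin{equation}\label{eq:trace}
-(\omega_1s_1+\omega_2s_2+\omega_3s_3)\qquad\text{and}\qquad S(\omega_1\omega_2+\omega_2\omega_3+\omega_3\omega_1)>0 .
\end{equation}

If no $s_l$ is negative, the trace is negative everywhere. Bendixson's criterion then excludes periodic orbits. By the Poincar\'e--Bendixson theorem, every limit set contains the equilibrium, which is a sink.

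Suppose instead that $s_l<0$, and let $k$ be the strategy not involved in move $l$. Let $\hat x$ be $x^*$ conditioned on the other two strategies. Take two roles of unit speed, with weights $x_k^*$ and $1-x_k^*$ and compositions
\begin{equation}\label{eq:split}
(1-\varepsilon)e_k+\varepsilon x^*\qquad\text{and}\qquad(1-\varepsilon)\hat x+\varepsilon x^* .
\end{equation}
Their aggregate is $x^*$. As $\varepsilon\to0$, the coefficient $\omega_l$ has a positive limit and the other two vanish. For small $\varepsilon$ the equilibrium therefore repels, and by \eqref{eq:trace} and the implicit function theorem it does so for all nearby starts. A bounded trajectory other than the equilibrium must then approach a periodic orbit. This gives the second result.

\medskip
\noindent\textbf{Proposition 2 (Closed roles).} \emph{Assume \eqref{eq:C}.
\begin{enumerate}
\item[(i)] If $b_P\ge a_D$, $b_D\ge a_A$, and $b_A\ge a_P$, then $x(t)\to x^*$ on every network of closed roles, from every interior start.
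\item[(ii)] Otherwise, there is a network of two closed roles with equal speeds on which $x(t)$ approaches a nonconstant periodic orbit from a nonempty open set of interior starts.
\end{enumerate}}

\subsection{Coexistence: convergence on every network}

For general networks, the relevant quantity is
\begin{equation}
\Gamma=\frac{[s_1]_+[s_2]_+[s_3]_+}{g_1g_2g_3}
=\frac{[b_P-a_D]_+\,[b_D-a_A]_+\,[b_A-a_P]_+}{(b_A+a_A+b_P)(b_P+a_P+b_D)(b_D+a_D+b_A)} .
\end{equation}
We show that $\Gamma>1$ forces finite total flux.

The six rankings of the payoffs divide the plane into sectors $\Sigma_l=\{u_{l-1}\ge0,\ u_{l+1}\ge0\}$ that meet at $x^*$. In $\Sigma_l$, only moves $l-1$, $l$, and $l+1$ carry flux. For positive numbers $\alpha_l$ of period three, define
\[
W=\alpha_lu_{l-1}+\alpha_{l+1}u_{l+1}\qquad\text{on }\Sigma_l .
\]
On the common boundary of $\Sigma_l$ and $\Sigma_{l+1}$ we have $u_{l-1}=0$, and both formulas give $\alpha_{l+1}u_l$. So $W$ is nonnegative and Lipschitz. In $\Sigma_l$, its derivatives along $v_{l-1}$ and $v_{l+1}$ are
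\begin{equation}\label{eq:rates}
\alpha_{l+1}g_{l-1}-\alpha_ls_{l-1}\qquad\text{and}\qquad-\alpha_lh_{l+1}-\alpha_{l+1}s_{l+1},
\end{equation}
and its derivative along $v_l$ is their sum.

The first expression is negative when $\alpha_{l+1}/\alpha_l<s_{l-1}/g_{l-1}$. The second is automatically negative unless it involves $h_2$. In that case, by \eqref{eq:S}, it equals $-\alpha_1S/g_0<0$ when $\alpha_2/\alpha_1=s_0/g_0$.

The three upper bounds on the ratios have product $\Gamma>1$. We can therefore take $\alpha_2/\alpha_1$ just below its bound, and the other two ratios below theirs, so that the three ratios multiply to one. All the derivatives in \eqref{eq:rates} are then negative. Consequently $\dot W\le-c\sum_lf_l$ almost everywhere, with $c>0$. The total flux is finite, and $x(t)\to x^*$.

\subsection{Coexistence: the threshold is sharp}

Suppose that $\Gamma<1$. If some $s_l$ is negative, Proposition~2 already gives oscillations. Assume therefore that all $s_l\ge0$.

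An \emph{improvement hexagon} is a sequence of points $z_{l+1}=z_l+\delta_lv_l$ in the plane of the simplex with
\begin{equation}\label{eq:hex}
(u_{l-1},u_l,u_{l+1})(z_l)=(\eta_l,q_l,p_l),\qquad q_l=\eta_l+p_l,
\end{equation}
where $\delta_l,\eta_l,p_l$ are positive and have period three. Such a hexagon is symmetric about $x^*$, and each move is a strict improvement along its whole side. We say that the hexagon \emph{fits} if the vector
\begin{equation}\label{eq:B}
B=x^*-\tfrac12\big[\delta_1(e_D+e_P)+\delta_2(e_D+e_A)+\delta_3(e_P+e_A)\big]
\end{equation}
has positive entries. The population can then be divided into a background $B$ and three blocs of sizes $\delta_l$, each alternating between two strategies. At $z_l$, the blocs use the strategies that moves $l$, $l+1$, and $l+2$ abandon.

To find a hexagon, note that \eqref{eq:hex} passes from $z_l$ to $z_{l+1}$ exactly when
\[
\delta_l=\frac{p_{l+1}+\eta_l}{g_l},\qquad p_l=\frac{s_l}{g_l}(p_{l+1}+\eta_l)+\eta_{l+1}-\eta_l .
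\]
Because $\Gamma<1$, the second equation has a unique solution of period three, which is linear in $\eta$. For $\eta_l\equiv1$ the solution is nonnegative, with $p_l>0$ whenever $s_l>0$. When $s_l=0$, we have $p_l=\eta_{l+1}-\eta_l$. At most two of the $s_l$ vanish, so a small change in $\eta$ makes every $p_l$ positive. Since $S\ne0$, these values determine $z_0$, and scaling $\eta$ down makes the hexagon fit.

It remains to make imitators follow this path. Each bloc must ignore a better strategy for a prescribed period and then adopt it quickly. Methods achieves this by placing the bloc at the end of a chain of roles, through which the better strategy must first travel. It also shows that the resulting timing is stable, and that a background of slowly imitating closed roles keeps the oscillation centered. Together with the previous subsection, this gives the main result.

\medskip
\noindent\textbf{Proposition 3 (Convergence or oscillation).} \emph{Assume \eqref{eq:C}.
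\begin{enumerate}
\item[(i)] If $\Gamma>1$, then $x(t)\to x^*$ on every network, from every interior start.
\item[(ii)] If $\Gamma<1$, then on some network $x(t)$ fails to converge from a nonempty open set of interior starts.
\item[(iii)] Suppose that $\Gamma<1$ and all $s_l\ge0$. Given an improvement hexagon that fits and any $\varepsilon>0$, the network and open set can be chosen so that $x(t)$ stays within $\varepsilon$ of the hexagon and passes within $\varepsilon$ of its vertices, in cyclic order, forever.
\end{enumerate}}

Under exploitation every $h_l$ is positive, so $s_l<g_l$ and $\Gamma<1$. Under accommodation, $\Gamma>1$ requires $h_2<0$, that is, $c_P>a_A+b_P$. This case does occur. For $a_D=a_A=1$, $b_P=c_A=10$, $b_D=100$, and $c_P=90$, we have $H=10$ and $\Gamma=89100/46620$.

The oscillations can be large. Take the accommodation game
\[
M=\begin{pmatrix}0&-1&4\\2&0&1\\-1&4&0\end{pmatrix},
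\]
for which $H=11$, $x^*=(\frac13,\frac13,\frac13)$, $s=(1,3,5)$, $h=(6,2,4)$, and $\Gamma=1/21$. The points $z_l=x^*-\delta v_{l+1}$ form an improvement hexagon with $p_l=\delta s_{l+1}$ and $\eta_l=\delta h_{l+1}$, and it fits when $\delta<1/3$. For $\delta=3/10$, the disruptor share on the hexagon ranges from $1/30$ to $19/30$. On a suitable network it therefore falls below $1/10$ and rises above $1/2$ infinitely often. These are resurgences as defined in~\cite{Topaz}, in a game whose pooled dynamics converge.

\section{Discussion}

The two outcomes of the accommodation regime depend differently on the pooling of roles. Exclusion rests on payoffs alone. When $H\le0$, the public never has the strictly lowest payoff, and no arrangement of observation saves defenders. Coexistence can depend on the network.

Under \eqref{eq:C} and with $\Gamma\ne1$, the payoffs fall into three classes. If $\Gamma>1$, the network does not affect the limit. If $\Gamma<1$ and no $s_l$ is negative, closed roles always converge, but imitation across roles can sustain oscillations. If some $s_l$ is negative, two closed roles suffice. Both coexistence examples plotted in~\cite{Topaz}, in its Figures~2b and~3d, belong to the middle class.

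These results bear on the empirical program proposed in~\cite{Topaz}, which would estimate the six entries of $M$. Within our model, those entries always decide whether defenders are excluded under accommodation. When $\Gamma<1$, they do not decide whether the shares settle. Long-run averages would not reveal the difference either. In both of our oscillating constructions the cumulative payoff differences stay bounded, so the time average of $x$ tends to $x^*$.

The results have four limits. First, we do not decide the case $\Gamma=1$, and we do not classify the effects of networks when the pooled model approaches its heteroclinic cycle. Second, our chains are built to prove sharpness, and our estimates call for a very large number of roles. We prove that they oscillate, not that the oscillation is exactly periodic. Third, the threshold for strongly connected or undirected networks may be different. The condition $\Gamma>1$ is sufficient there, but we have not shown it to be necessary. Fourth, payoffs are the same in all roles, populations are infinite, and nobody copies a worse strategy. Our results do not cover the local update process simulated in~\cite{Topaz}.

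\section{Methods}

\subsection{Boundedness for closed roles}

Condition \eqref{eq:C} lets us choose a positive probability vector $\lambda$ with
\[
\lambda_Pb_P>\lambda_Aa_A,\qquad\lambda_Ab_A>\lambda_Da_D,\qquad\lambda_Db_D>\lambda_Pa_P .
\]
The function $\psi(x)=\lambda^\top Mx-x^\top Mx$ is then positive at each vertex. Under accommodation it also satisfies $\psi(x^\dagger)=\lambda_DH/(c_P+c_A)>0$. Put $V=\Phi(\sigma)-\lambda^\top\sigma$. Since $\Phi=\max_i\sigma_i+O(1)$, the function $V$ tends to infinity as $\sigma\to\infty$ in the plane. Along trajectories, $\dot V=-\psi(x)$.

Let $Z$ be the compact set of limits of the role compositions as $\sigma\to\infty$. In a state of $Z$, all roles use the same one or two strategies. From such a state, $x$ moves monotonically along an edge to a vertex or to $x^\dagger$, so $\int_0^T\psi\,dt>1$ for some $T\ge1$. By compactness and continuous dependence, there are $R$ and $T^*$ such that $V(t)\ge R$ implies $V(t+T)<V(t)$ for some $T\in[1,T^*]$. Since $\dot V$ is bounded, $V$ is bounded above, and so $\sigma$ is bounded.

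\subsection{A chain of imitators as a delayed switch}

A \emph{chain} for strategies $i$ and $j$ consists of roles $1,\dots,m$ and a \emph{head}. Role $n<m$ observes role $n+1$ at rate $\kappa n$, and role $m$ observes the head at rate $2\kappa m$. Suppose for now that the third strategy is absent and that the head is evenly split between $i$ and $j$. With $u=\pi_i-\pi_j$, the share $y_n$ of $i$ in role $n$ obeys
\begin{equation}\label{eq:chain}
\dot y_n=\kappa n\big((1-y_n)y_{n+1}[u]_+-y_n(1-y_{n+1})[-u]_+\big).
\end{equation}
For $n=m$, both $y_{m+1}$ and $1-y_{m+1}$ are to be read as $1$.

\medskip
\noindent\textbf{Lemma (Delayed switch).} \emph{Fix $\theta>0$, $\gamma\in(0,1)$, and a bound on $|u|$. There are $m$, $\kappa$, $\nu_0>0$, and $T$ with $2e^{-\gamma T}\le\gamma$ for which the following holds. Call the chain settled on $i$ if $1-y_n\le2e^{-n\gamma T}$ for all $n$, and settled on $j$ if $y_n\le2e^{-n\gamma T}$ for all $n$. Let $y(t)\in[0,1]^m$ satisfy the integral form of \eqref{eq:chain}, with error at most $\nu_0$, on an interval of length at most $10$.
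\begin{enumerate}
\item[(a)] If $u\ge0$ on the interval and $\int u\ge(1+\gamma)\theta$, the chain ends settled on $i$.
\item[(b)] If the chain starts settled on $j$ and $\int[u]_+\le(1-\gamma)\theta$, then $y_1\le\gamma$ throughout.
\end{enumerate}
The same statements hold with $i$ and $j$ exchanged.}

\medskip
\noindent\emph{Proof.} Let $Y_n(\tau)$ solve
\[
Y_n'=n(1-Y_n)Y_{n+1},\qquad Y_n(0)=0,\qquad Y_{m+1}\equiv1 .
\]
Since $-\log(1-Y_n)=n\int_0^\tau Y_{n+1}$, downward induction gives $Y_n\le Y_{n+1}$. The log-odds of $Y_n$ therefore grow at rate at least $n$. Let $T_n$ be the time at which $Y_n=1/2$. Then $T_1\ge T_2\ge\cdots$, and for all $\tau\ge0$,
\begin{equation}\label{eq:front}
Y_n(\tau)\le e^{n(\tau-T_n)},\qquad1-Y_n(\tau)\le e^{-n(\tau-T_n)} .
\end{equation}
If $2n\le m$, iterating $Y_k\le k\int_0^\tau Y_{k+1}$ and using the arithmetic--geometric mean inequality gives
\[
Y_n(\tau)\le e^{2n(\tau-T_{2n})}\prod_{k=n}^{2n-1}\frac{k}{2n}\le\Big(\frac34\Big)^ne^{2n(\tau-T_{2n})}.
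\]
At $\tau=T_n$ this yields $T_n-T_{2n}\ge\frac12\log\frac43-\frac{\log2}{2n}$, which is at least $0.1$ for $n\ge8$. Hence $T:=T_1\to\infty$ as $m\to\infty$. Set $\kappa=T/\theta$, and measure progress by $\tau=\kappa\int[u]_+$.

Consider exact solutions first. In case (a), downward induction gives $y_n\ge Y_n(\tau)$, with $\tau\ge(1+\gamma)T$ at the end. So \eqref{eq:front} gives $1-y_n\le e^{-n\gamma T}$ there.

In case (b), put $d_n=[y_n-Y_n(\tau)]_+$ and $d_{m+1}=0$. Equation \eqref{eq:chain} gives $d_n\le2e^{-n\gamma T}+n\int d_{n+1}\,d\tau$. When we iterate, the product of the rates cancels the factorial from the repeated integrals. As $\tau\le(1-\gamma)T$, we obtain
\[
y_1\le e^{-\gamma T}+2\sum_{n\ge1}T^{n-1}e^{-n\gamma T},
\]
which is at most $\gamma/2$ for large $m$.

Both conclusions hold with a factor of two to spare. With $m$ now fixed, Gronwall's inequality supplies $\nu_0$. \hfill$\square$

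\subsection{The feedback from the background}

Fix an improvement hexagon that fits, and assume that all $s_l\ge0$. The intended motion rests at each $z_l$ for one unit of time. Before move $l$ occurs, its advantage has then accumulated to
\[
\theta_l=p_{l-1}+q_l,
\]
and this will be the threshold of its chain. We first analyze a linear map that describes the response of this motion to a displaced background. The next subsection justifies its use.

Let $E$ be the two-dimensional space of sequences with $\beta_l=\beta_{l-1}+\beta_{l+1}$. These sequences satisfy $\beta_{l+3}=-\beta_l$. Put $\rho_l=p_l/q_l\in(0,1)$. For $\beta\in E$, let $\xi$ be the unique bounded solution of
\begin{equation}\label{eq:xi}
\xi_l=-\rho_{l-1}\xi_{l-1}-2\beta_l ,
\end{equation}
which also satisfies $\xi_{l+3}=-\xi_l$. Define
\begin{equation}\label{eq:F}
(F\beta)_l=2\beta_l+2(1-\rho_{l+1})\xi_{l+1}.
\end{equation}
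An alternating sum of three consecutive instances of \eqref{eq:xi} shows that $F$ maps $E$ into $E$. This holds for any $\rho\in[0,1)^3$.

We claim that $\det F>0$. If $F\beta=0$, then $\xi_l=-\beta_{l-1}/(1-\rho_l)$. By \eqref{eq:xi}, the numbers
\[
\varphi_l=\beta_{l+1}-\frac{\rho_l}{1-\rho_l}\beta_{l-1}
\]
then satisfy $\varphi_{l-1}+\varphi_l=0$, so $\varphi_1=\varphi_3=\varphi_5$. Now $\beta_0+\beta_2+\beta_4=0$. If $\beta\ne0$, some odd $l$ has $\beta_{l+1}>0\ge\beta_{l-1}$ and another has $\beta_{l+1}<0\le\beta_{l-1}$. The corresponding values $\varphi_l$ have opposite signs, which is impossible. Thus $F$ is invertible for every $\rho\in[0,1)^3$. At $\rho=0$ we have $(F\beta)_l=2\beta_l-4\beta_{l+1}$, with determinant $12$. The claim follows by continuity.

Next let $G^k\in E$ be the sequence $G^k_l=v_l^\top Mv_k$. For $\beta=G^1$ we have $(\beta_0,\beta_1,\beta_2)=(-g_1,-s_1,h_1)$. Three steps of \eqref{eq:xi} give
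\[
(1-\rho_0\rho_1\rho_2)\,\xi_2=-2\big[h_1(1-\rho_0\rho_1)+s_1\rho_1(1-\rho_0)\big]<0 .
\]
Hence $(FG^1)_1=-2s_1+2(1-\rho_2)\xi_2<0$.

Let the background consist of two closed roles whose weighted compositions sum to the vector $B$ of \eqref{eq:B}. As in \eqref{eq:split}, put nearly all its disruptors in one role and nearly all its other members in the second. Let $L$ be the matrix \eqref{eq:L} for these roles at unit speed. We can make $\omega_2$ and $\omega_3$ as small as we like while $\omega_1$ stays bounded below.

Identify a vector $\zeta$, taken modulo $(1,1,1)$, with the sequence $(v_l^\top\zeta)\in E$. The map $J=FML$ on $E$ has positive determinant, by \eqref{eq:trace} and the claim above. Its trace is $\sum_{k=1}^3\omega_k(FG^k)_k$, which is negative when $\omega_2$ and $\omega_3$ are small. We fix such a background. Both eigenvalues of $J$ then have negative real part.

\subsection{A network that follows the hexagon}

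We now prove Proposition~3(iii), which also completes part (ii). We choose a small $\gamma>0$, then the chains from the lemma, and last a much smaller $\nu>0$. Constants in $O(\cdot)$ depend only on the game, the hexagon, and the background. Constants written $C_\gamma$ may also depend on $\gamma$ and the chains.

\medskip\noindent\emph{The network.} For $l=1,2,3$, take a chain for the two strategies of move $l$, with threshold $\theta_l$. Its role 1, called \emph{bloc} $l$, has weight $\delta_l$. We index chains and blocs modulo three. The heads are closed roles of speed $\nu$. Every other chain role also observes itself at rate $\nu$, so that $K$ has a positive diagonal, as in~\cite{CFZ}. The heads and the intermediate chain roles have total weight $\nu$, and we renormalize all weights to sum to one.

The background roles have speed $\gamma$. With $\zeta=\gamma\sigma$, their contribution to $x$ is displaced from $B$ by $L\zeta+O(|\zeta|^2+\gamma)$. Let $\beta_l$ be the resulting change in $u_l$. Both $\zeta$ and $\beta$ change at rate $O(\gamma)$.

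\medskip\noindent\emph{The induction.} We construct switching times $\tau_l$, and write $t_l=\tau_l-\tau_{l-1}$. Put $C=(4\max\theta_l+2)/\min\eta_l$. Call $[\tau_l,\tau_l+C\gamma]$ \emph{window} $l$, and call the interval between windows $l-1$ and $l$ \emph{pause} $l$. We prove the following for every $l$.
\begin{enumerate}
\item Apart from the background displacement, $x$ is within $O(\gamma)$ of $z_l$ during pause $l$. During window $l$ it is within $O(\gamma)$ of the segment $[z_l,z_{l+1}]$, and the two blocs other than bloc $l$ change by only $O(\gamma)$.
\item At the end of window $l$, chain $l$ is settled on the destination of move $l$.
\item $|t_l-1|\le\sqrt\gamma$ and $|\zeta(\tau_l)|\le\sqrt\gamma$.
\end{enumerate}

To start, supply an artificial past on $[-10,0]$. Set $\tau_l=l+\frac12$ for $l<0$ and $\zeta=0$. Prescribe $x=z_l$ between $\tau_{l-1}$ and $\tau_l$, and $x=z_0$ on $[\tau_{-1},0]$. Run the exact equations \eqref{eq:chain} with this input, from any initial values. Part (a) of the lemma gives statement 2 for $l=-3,-2,-1$. Statements 1 and 3, read as statements about the prescribed path, hold by construction.

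At time $0$, start the true system at any interior state within $\nu$ of the resulting chains, evenly split heads, and the chosen background. These starts form a nonempty open set. We assume the three statements before step $l\ge0$ and prove them at step $l$.

\medskip\noindent\emph{The lemma applies.} Statement 3 bounds $\sigma$ by $C_\gamma$, so each head stays within $C_\gamma\nu$ of its even split. Consider a chain for $i$ and $j$, and let $\chi_n$ be the share of the third strategy $k$ in its role $n$, counting the head as role $m+1$. While these shares are at most $1/2$, equation \eqref{eq:net} gives
\[
\dot\chi_n\le C_\gamma\chi_{n+1}+\Big(C_\gamma\nu-\tfrac12\kappa n\,[\min(\pi_i,\pi_j)-\pi_k]_+\Big)\chi_n .
\]
In each completed circuit of the hexagon, $k$ has the lowest payoff by a fixed margin during some pause. For small $\nu$, downward induction from the head therefore gives $\chi_n\le C_\gamma\nu$. This bound is uniform over the completed steps and the next three units of time. All departures from \eqref{eq:chain}, including the jump at time $0$, are thus at most $C_\gamma\nu$. We take $\nu$ small enough that they lie within the tolerance of the lemma and are at most $\gamma$.

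\medskip\noindent\emph{The next move.} For $k=l,l+1,l+2$, let the \emph{clock} $Q_k(t)$ be the integral of $[u_k]_+$ from the end of window $k-3$ to $t$. By statement 2 and part (b) of the lemma, bloc $k$ stays within $O(\gamma)$ of the strategy that move $k$ abandons, as long as $Q_k\le(1-\gamma)\theta_k$.

By \eqref{eq:hex}, the three clocks read $p_{l-1}$, $0$, and $0$ at the start of pause $l$, up to $O(\sqrt\gamma)$. While the blocs stay in place, the clocks run at rates $q_l$, $p_l$, and $0$, with the same accuracy. Define $\tau_l$ as the first time at which $Q_l=(1-\gamma)\theta_l$. Then $t_l=1+O(\sqrt\gamma)$. The other two clocks are near $p_l$ and $0$, which lie below $\theta_{l+1}=p_l+q_{l+1}$ and $\theta_{l+2}$ by fixed margins. Their blocs therefore stay in place throughout window $l$. This proves statement 1, and shows that $u_l\ge\frac12\min\eta_k$ in that window.

Let $t'$ be the supremum of the times before $\tau_l$ at which $u_l\le0$. By \eqref{eq:hex}, $t'$ lies in window $l-2$. There $u_{l-2}>0$, so bloc $l-2$ moves monotonically, up to an error $O(\gamma)$. Since $g_{l-2}>0$, the advantage $u_l$ is within $O(\gamma)$ of a nondecreasing function in that window. Hence $[u_l]_+=O(\gamma)$ in the part of the window before $t'$, and $Q_l(t')=O(\gamma^2)\le\gamma$. Therefore
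\[
\int_{t'}^{\tau_l+C\gamma}u_l\,dt\ \ge\ (1-\gamma)\theta_l-\gamma+\tfrac12C\gamma\min\eta_k\ \ge\ (1+\gamma)\theta_l .
\]
Part (a) of the lemma now gives statement 2.

\medskip\noindent\emph{Timing and drift.} For each step $0\le k\le l$, the definition of $\tau_k$ gives
\[
(p_{k-1}+\beta_k)\,t_{k-1}+(q_k+\beta_k)\,t_k=\theta_k+O(\gamma),
\]
with $\beta$ evaluated at $\tau_k$. Both $\beta$ and $t_k-1$ are $O(\sqrt\gamma)$. Thus the numbers $q_k(t_k-1)$ satisfy \eqref{eq:xi} with error $O(\gamma)$. That recursion is a contraction, $\beta$ changes by $O(\gamma)$ per step, and the initial error is $O(\gamma)$. It follows that
\begin{equation}\label{eq:timing}
q_k(t_k-1)=\xi_k+O(\gamma)
\end{equation}
uniformly in $k$, where $\xi$ is the bounded solution of \eqref{eq:xi} for the current $\beta$.

Now integrate an advantage $u_n$ over six consecutive steps. By \eqref{eq:hex}, \eqref{eq:timing}, and the symmetry of the hexagon, the result is
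\[
6\beta_n+2\big[\rho_{n-1}\xi_{n-1}+\xi_n+(1-\rho_{n+1})\xi_{n+1}\big]+O(\gamma)=(F\beta)_n+O(\gamma).
\]
Since $\beta=ML\zeta+O(\gamma)$, we obtain, for $6\le k\le l$,
\[
\zeta(\tau_k)=(I+\gamma J)\,\zeta(\tau_{k-6})+O(\gamma^2).
\]
The eigenvalues of $J$ have negative real part. So there is a fixed quadratic norm in which $I+\gamma J$ contracts by a factor $1-c\gamma$, with $c>0$, for all small $\gamma$. As $\zeta=O(\gamma)$ during the first circuit, $\zeta(\tau_k)=O(\gamma)$ for all $k\le l$, with a constant independent of $l$. Equation \eqref{eq:timing} then gives $t_l=1+O(\gamma)$. For small $\gamma$, this proves statement 3 and closes the induction.

The background displacement is thus $O(\gamma)$ at all times. By statement 1, the trajectory stays within $O(\gamma)$ of the hexagon and comes within $O(\gamma)$ of each vertex in turn, forever. Taking $\gamma$ small in terms of $\varepsilon$ completes the proof. \hfill$\square$

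\end{document}
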